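\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mr}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{Proximal Subgradient Norm Minimization of FISTA\\ Beyond the Inverse Quartic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For composite convex optimization, Li, Shi and Yuan proved that the smallest squared proximal subgradient norm along FISTA is $o(1/k^3)$ when the step size satisfies $s<1/L$. Methods tuned to a number $N$ of iterations fixed in advance reach $O(1/N^4)$. In this paper, we construct one problem-independent sequence of momentum coefficients with which FISTA attains $o(1/k^4)$ for every $s\le 1/L$. The objective gap at the last iterate is $o(1/k^2)$, and the iterates converge weakly. The key step is a Lyapunov function showing that $n$ suitably tuned iterations of FISTA behave like one exact proximal step of length proportional to $sn^2$. The rate follows from a summability estimate, and we prove that no deterministic first-order method can improve this estimate in Hilbert space. In finite dimension we obtain a stronger estimate, which is sharp for the new sequence already on the real line. Finally, the change of coefficients is unavoidable: no nondecreasing momentum sequence in $[0,1]$ improves on the inverse cubic rate.
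\end{abstract}

\section{Introduction}
\label{sec: intro}

Large problems in statistics, imaging and machine learning are usually solved by first-order methods. The optimal value is rarely known, so such a method is stopped when a computable residual becomes small. For a smooth convex function the natural residual is the gradient. The accelerated method of \citet{nesterov1983} decreases the objective value at the optimal rate, but it does not do so for the gradient norm. This paper asks how much can be gained by choosing its momentum coefficients differently.

\paragraph{Composite optimization} We consider the problem
\[
\min_{x}\ \Phi(x):=f(x)+g(x),
\]
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is convex and possibly nonsmooth. Least squares with $\ell_1$-regularization is the standard example. For a step size $s>0$, the $s$-proximal operator and the $s$-proximal subgradient are
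\[
P_s(y):=\argmin_{z}\left\{\frac1{2s}\|z-y+s\nabla f(y)\|^2+g(z)\right\},\qquad G_s(y):=\frac{y-P_s(y)}{s}.
\]
Given momentum coefficients $\beta_k$, FISTA \citep{beck2009} is the iteration
\begin{equation}
\label{eqn: fista}
\left\{\begin{aligned}
&y_k=x_k+\beta_k(x_k-x_{k-1}),\\
&x_{k+1}=y_k-sG_s(y_k),
\end{aligned}\right.
\end{equation}
with $\beta_0=0$, so that $y_0=x_0$. We write $x^\star$ for a minimizer and put
\[
m_k:=\min_{0\le i\le k}\|G_s(y_i)\|,\qquad R:=\|x_0-x^\star\|.
\]
For $\beta_k=(k-1)/(k+r)$ with $r\ge2$, and for $0<s<1/L$, \citet[Theorem 5.1]{li2022} prove that
\begin{equation}
\label{eqn: lsy}
m_k^2\le O\left(\frac{r^2R^2}{s^2(1-sL)k^3}\right),\qquad \lim_{k\to\infty}k^3m_k^2=0.
\end{equation}
Both statements come from a bound on $\sum_k (k+r)^2\|G_s(y_k)\|^2$. Their theorem also contains the rate $O(1/k^2)$ for the objective gap and, when $r>2$, the rate $o(1/k^2)$ for the smallest objective gap.

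\subsection{Key observation}
\label{subsec: key}

Suppose that we could take an exact proximal step of length $\lambda$ on the whole function $\Phi$, that is, solve $w=x_0-\lambda u$ with $u\in\partial\Phi(w)$. Then convexity would give
\begin{equation}
\label{eqn: exact-prox}
\|w-x\|^2+2\lambda\big(\Phi(w)-\Phi(x)\big)+\lambda^2\|u\|^2\le\|x_0-x\|^2\qquad\text{for all }x.
\end{equation}
Two features of this inequality matter here.
\begin{itemize}
\item[(i)] The subgradient has weight $\lambda^2$ and the objective gap has weight $2\lambda$. If $\lambda$ is of order $sn^2$, these weights correspond to the rates $1/n^4$ and $1/n^2$.
\item[(ii)] The two squared distances have the same coefficient. Inequalities of this form therefore telescope, and all steps together are paid for by the single quantity $R^2$.
\end{itemize}
We show that $n$ iterations of \eqref{eqn: fista}, with suitable coefficients, satisfy \eqref{eqn: exact-prox} with $\lambda\ge sn^2/22$ and with $\lambda^2/4$ in place of $\lambda^2$. The proof adds to the usual Lyapunov function two terms that compare the current state with the last iterate. We then concatenate blocks of lengths $1,2,4,\dots$.

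\subsection{Overview of contributions}
\label{subsec: overview}

\paragraph{Proximal subgradient norm minimization of FISTA}
We give one sequence $\beta_k\in[0,1)$, independent of the problem, the step size, the accuracy and the number of iterations, such that
\[
\sum_{k\ge1}k^3m_k^2\le O\left(\frac{R^2}{s^2}\right),\qquad m_k^2=o\left(\frac1{k^4}\right),\qquad \Phi(x_k)-\Phi(x^\star)=o\left(\frac1{k^2}\right)
\]
for any $0<s\le1/L$ (Theorem~\ref{thm: main}). In $\mr^d$ we have moreover $\sum_k k\,m_k<\infty$. This gains a full power of $k$ over \eqref{eqn: lsy} and removes the factor $1/(1-sL)$, still with one evaluation of $P_s$ per iteration. It also goes past $O(1/k^4)$, which is, to our knowledge, the best dimension-independent rate established so far for any method on this class.

\paragraph{The momentum has to be changed}
With any nondecreasing sequence $\beta_k\in[0,1]$, the worst case of $m_k^2$ is at least $9R^2/(16s^2(k+1)^3)$ (Theorem~\ref{thm: barrier}). In particular, the exponent in \eqref{eqn: lsy} is sharp for every $r$.

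\paragraph{The new rate cannot be improved}
Let $\eps_k$ be positive and nonincreasing. The new scheme has $m_k\ge\eps_k$ for all $k$ on some problem if and only if $\sum_k k^3\eps_k^2<\infty$. Whenever this series converges, \emph{every} deterministic first-order method is equally slow on some quadratic problem (Theorem~\ref{thm: lower}). For the new scheme on finite-dimensional problems, the exact condition is $\sum_k k\eps_k<\infty$.

\subsection{Notations and organization}
\label{subsec: notations}

We work in a real Hilbert space $\Hs$, which includes the case $\Hs=\mr^d$. Throughout, $f:\Hs\to\mr$ is convex and differentiable with an $L$-Lipschitz gradient, $g:\Hs\to\mr\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\partial$ denotes the subdifferential. We use the standard inequality \citep[Theorem 2.1.5]{nesterov2004}
\begin{equation}
\label{eqn: smooth}
f(y)\ge f(x)+\inner{\nabla f(x),y-x}+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .
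\end{equation}

Section~\ref{sec: related} reviews earlier work. Section~\ref{sec: one-step} proves an inequality for one iteration, and Section~\ref{sec: block} extends it to a block of iterations. The main theorem is in Section~\ref{sec: main}, and the lower bounds are in Section~\ref{sec: lower}. Section~\ref{sec: conclusion} discusses what remains open.

\section{Related works}
\label{sec: related}

Inverse cubic bounds for variants of FISTA go back to \citet{monteiro2013} and \citet{kim2018}. The analysis of \citet{li2022} builds on the Lyapunov function of \citet{su2016} and the high-resolution framework of \citet{shi2022}. For smooth functions and Nesterov's original coefficients, \citet{du2026} shows that the inverse cubic rate is sharp. Theorem~\ref{thm: barrier} extends this conclusion, without a sharp constant, to all nondecreasing sequences. For objective values, the step from $O(1/k^2)$ to $o(1/k^2)$ is due to \citet{attouch2016}.

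The inverse quartic rate was first reached by following an accelerated method with the method OGM-G of \citet{kim2021}. It matches the lower bound of \citet{nemirovsky1992}, in which the hard problem depends on the number of iterations. \citet{lee2021} obtained this rate for composite problems by following FISTA with FISTA-G. Further composite methods are due to \citet{florea2024} and \citet{bok2025}. In the smooth case, the lemniscate acceleration of \citet{kim2026} merges the two phases into one, and \citet{grimmer2026} prove that it is exactly optimal among fixed-step methods. These schemes are built for a prescribed number of iterations, while the regularization methods of \citet{lan2023} take the target accuracy as an input. Restarting such a scheme from $x_0$ with doubled budgets gives $O(1/k^4)$ for the best iterate, but the iterates then keep returning to $x_0$. Restarting from the last output requires control of its distance to the minimizers. Theorem~\ref{thm: block} provides this control with no compactness assumption.

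Several of our tools come from this literature. The comparison of every iterate with the last one is the device behind OGM-G and FISTA-G. Our weights are modelled on those of the lemniscate method, adapted to the form \eqref{eqn: fista}. Inequalities that combine distance, objective gap and gradient so that they can be composed appear for gradient descent in \citet{grimmer2024}, and \eqref{eqn: exact-prox} is classical for the proximal point method \citep{guler1991}. The finite-dimensional estimate follows the treatment of proximal sequences by \citet{daniilidis2015}.

\section{A one-step inequality for composite optimization}
\label{sec: one-step}

The pivotal inequality of \citet[Lemma 3.1]{li2022} gains a term proportional to $1-sL$, which vanishes at $s=1/L$. We keep instead the norm of a subgradient at the new point. The case $x=y$ of the next lemma and the comparison of norms are known; see \citet{chen2022}.

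\begin{lemma}
\label{lem: one-step}
Let $0<s\le1/L$, $y^+=P_s(y)$ and $u=G_s(y)-\nabla f(y)+\nabla f(y^+)$. Then $u\in\partial\Phi(y^+)$, and for every $x\in\Hs$,
\begin{equation}
\label{eqn: one-step}
\Phi(y^+)\le\Phi(x)+\inner{G_s(y),y-x}-\frac s2\|G_s(y)\|^2-\frac s2\|u\|^2 .
\end{equation}
Moreover, $\|G_s(y^+)\|\le\|u\|\le\|G_s(y)\|$.
\end{lemma}

\begin{proof}
Write $G=G_s(y)$. The optimality condition for $y^+$ reads $\gamma:=G-\nabla f(y)\in\partial g(y^+)$, so $u=\nabla f(y^+)+\gamma\in\partial\Phi(y^+)$. By \eqref{eqn: smooth} with $s\le 1/L$, and by convexity,
\begin{align*}
f(y)&\ge f(y^+)+s\inner{\nabla f(y^+),G}+\frac s2\|u-G\|^2,\\
f(x)&\ge f(y)+\inner{\nabla f(y),x-y},\\
g(x)&\ge g(y^+)+\inner{\gamma,x-y}+s\inner{\gamma,G}.
\end{align*}
Adding these and using $2\inner{u,G}+\|u-G\|^2=\|u\|^2+\|G\|^2$ gives \eqref{eqn: one-step}. The choice $x=y^+$ gives $\|u\|\le\|G\|$. Finally, let $G^+=G_s(y^+)$. Then $G^+-\nabla f(y^+)\in\partial g(y^+-sG^+)$ and $u-\nabla f(y^+)\in\partial g(y^+)$. Monotonicity of $\partial g$ yields $\inner{u-G^+,G^+}\ge0$, and hence $\|G^+\|\le\|u\|$.
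\end{proof}

Along \eqref{eqn: fista}, we denote by $u_{k+1}\in\partial\Phi(x_{k+1})$ the subgradient obtained by taking $y=y_k$.

\section{A block of FISTA as one long proximal step}
\label{sec: block}

In this section, we construct momentum coefficients for $n$ iterations and prove the analogue of \eqref{eqn: exact-prox}.

\subsection{The momentum coefficients}

Let $A>0$ be a parameter and put $C_0=0$. As long as $I_k:=A^2-(C_0+\dots+C_k)$ is positive, let $C_{k+1}$ be the larger root of
\begin{equation}
\label{eqn: recursion}
(C_{k+1}-C_k)^2=C_{k+1}\left(1+\frac{C_k^2}{I_k}\right),
\end{equation}
and set
\[
b_k:=C_k\sqrt{C_{k+1}/I_k},\qquad t_k:=C_{k+1}-C_k-b_k .
\]
Thus $C_1=1$, $b_0=0$ and $t_0=1$. In the limit $A\to\infty$ we have $b_k=0$, and \eqref{eqn: recursion} becomes Nesterov's rule $t_k^2-t_k=t_{k-1}^2$.

\begin{lemma}
\label{lem: weights}
For every $n\ge1$ there is a unique $A=A_n$ such that $I_0,\dots,I_{n-1}>0$ and $I_n=0$. For this value, $0=b_0<b_1<\dots<b_{n-1}$, the numbers $t_0,\dots,t_{n-1}$ are positive, and
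\begin{gather}
C_{k+1}=t_k^2+2t_kb_k\quad(0\le k<n),\qquad \frac{t_{k-1}-1}{t_k}=\frac{b_{k-1}}{b_k}\quad(1\le k<n),\label{eqn: identities}\\
t_{n-1}=1,\qquad \sum_{k=0}^{n-1}t_k=A_n,\qquad C_n\ge\frac{A_n^2}4,\qquad A_n\ge\frac{n^2}{22}.\label{eqn: sizes}
\end{gather}
\end{lemma}

\begin{proof}
Put $\rho_k=\sqrt{C_k}$, $\nu_k=1+C_k^2/I_k$ and $c_k=C_{k+1}-C_k=t_k+b_k$.

\textbf{(1) Existence and uniqueness.} The recursion is equivalent to $2\rho_{k+1}=\sqrt{\nu_k}+\sqrt{\nu_k+4C_k}$. Since $I_1=A^2-1$, we have $A_1=1$. Suppose that $I_0,\dots,I_n$ are all positive exactly when $A>A_n$, that $I_n=0$ at $A_n$, and that $C_1,\dots,C_n$ are continuous and nonincreasing functions of $A\in[A_n,\infty)$. Then $I_n$ is increasing in $A$. Hence $C_{n+1}$ is continuous and nonincreasing on $(A_n,\infty)$, and it tends to $+\infty$ as $A\downarrow A_n$. Therefore $I_{n+1}$ increases strictly from $-\infty$ to $+\infty$ on this interval. Its unique zero is $A_{n+1}$, which completes the induction. From now on, $A=A_n$.

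\textbf{(2) Identities.} The $C_k$ increase and the $I_k$ decrease with $k$, so the $b_k$ increase. Equation \eqref{eqn: recursion} says that $c_k^2=C_{k+1}+b_k^2$. This gives $c_k\ge1$, $t_k>0$ and the first identity in \eqref{eqn: identities}. For $1\le k<n$, we have
\[
b_k^2I_k=C_k^2C_{k+1},\qquad b_k^2I_{k+1}=C_{k+1}(C_k^2-b_k^2)=C_{k+1}^2(C_{k+1}-2c_k+1).
\]
With $D_k:=\sqrt{C_k^2+I_k}$, it follows that
\begin{equation}
\label{eqn: D}
b_kD_k=C_kc_k,\qquad b_kD_{k+1}=C_{k+1}(c_k-1).
\end{equation}
Equivalently, $D_k/C_k-1=t_k/b_k$ and $D_{k+1}/C_{k+1}-1=(t_k-1)/b_k$. Comparing consecutive indices proves the second identity in \eqref{eqn: identities} for $k\ge2$; for $k=1$ both sides vanish. Since $D_n=C_n$, we also get $t_{n-1}=1$, the case $n=1$ being trivial. Subtracting the two equations in \eqref{eqn: D} gives $D_{k+1}-D_k=b_k$. As $D_1=A$, we conclude that $\sum_kt_k=C_n-(D_n-D_1)=A$.

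\textbf{(3) Estimates.} Both inequalities are clear for $n=1$, so let $n\ge2$ and $1\le k<n$. From $c_k=\rho_{k+1}\sqrt{\nu_k}$ we obtain
\begin{equation}
\label{eqn: rho}
\rho_{k+1}-\rho_k=\frac{\rho_{k+1}\sqrt{\nu_k}}{\rho_k+\rho_{k+1}}\ge\frac12\max\left\{1,\frac{C_k}{\sqrt{I_k}}\right\}.
\end{equation}
Since $\sqrt{I_{k-1}}-\sqrt{I_k}\le C_k/(2\sqrt{I_k})$, this shows that $\rho_{k+1}+\sqrt{I_k}\ge\rho_k+\sqrt{I_{k-1}}$. Using $I_{n-1}=C_n$, we find $2\rho_n\ge\rho_1+\sqrt{I_0}=1+A$, so $C_n\ge A^2/4$.

Next, $I_k\ge C_{k+1}$, so \eqref{eqn: recursion} gives $c_k^2\le C_{k+1}+C_k^2$. This means that $C_{k+1}\le2C_k+1\le3C_k$. Together with $\sqrt{\nu_k}\ge\rho_k^2/A$, it yields
\[
\frac1{\rho_k}-\frac1{\rho_{k+1}}=\frac{\sqrt{\nu_k}}{\rho_k(\rho_k+\rho_{k+1})}\ge\frac1{(1+\sqrt3)A}.
\]
Sum this from $l=\lfloor n/2\rfloor$ to $n-1$, and note that $\rho_l\ge(l+1)/2$ by \eqref{eqn: rho}. The result is
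\[
A\ge\frac{(l+1)(n-l)}{2(1+\sqrt3)}\ge\frac{n^2}{8(1+\sqrt3)}\ge\frac{n^2}{22}.\qedhere
\]
\end{proof}

We define the coefficients of a \emph{block of length $n$} by
\begin{equation}
\label{eqn: block-momentum}
\beta^{(n)}_0=0,\qquad \beta_k^{(n)}=\frac{t_{k-1}-1}{t_k}=\frac{b_{k-1}}{b_k}\in[0,1)\quad(1\le k<n).
\end{equation}
They depend only on $n$, and step (1) shows that $A_n$ can be found by bisection. For example, $A_2=2$, $A_3\approx3.199$ and $\beta^{(3)}\approx(0,0,0.199)$.

\subsection{The Lyapunov function}

Run \eqref{eqn: fista} with the coefficients \eqref{eqn: block-momentum}. Starting from $z_0=x_0$ and $p_0=0$, define
\begin{equation}
\label{eqn: phase}
z_{k+1}=z_k-st_kG_s(y_k),\qquad p_{k+1}=p_k-sb_kG_s(y_k).
\end{equation}
Let $T_k=\sum_{i<k}t_i$ and $B_k=\sum_{i<k}b_i$, so that $T_k+B_k=C_k$. For a point $x$ with $\Phi(x)<\infty$, we use the discrete Lyapunov function
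\begin{equation}
\label{eqn: lyapunov}
\E(k)=sT_k\big(\Phi(x_k)-\Phi(x)\big)+sB_k\big(\Phi(x_k)-\Phi(x_n)\big)+\frac12\|z_k-x\|^2+\inner{p_k,z_k-x_n}.
\end{equation}
Terms with zero weight are omitted, so $\Phi(x_0)$ may be infinite. The first and third terms form the classical Lyapunov function of FISTA.

\begin{theorem}
\label{thm: block}
Let $0<s\le1/L$ and $n\ge1$. For every $x$ with $\Phi(x)<\infty$, FISTA with the coefficients \eqref{eqn: block-momentum} satisfies
\begin{equation}
\label{eqn: block}
\|x_n-x\|^2+2sA_n\big(\Phi(x_n)-\Phi(x)\big)+s^2\sum_{k=1}^nC_k\|u_k\|^2\le\|x_0-x\|^2 .
\end{equation}
Here $\sum_{k=1}^nC_k=A_n^2$, $C_n\ge A_n^2/4$ and $A_n\ge n^2/22$.
\end{theorem}

\begin{proof}
The last sentence is contained in Lemma~\ref{lem: weights}. We prove \eqref{eqn: block} in three steps.

\textbf{(1)} We claim that
\begin{equation}
\label{eqn: representation}
z_k=x_k+t_k(y_k-x_k),\quad p_k=b_k(y_k-x_k)\quad(0\le k<n),\qquad z_n=x_n.
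\end{equation}
This holds for $k=0$ because $y_0=x_0$. If it holds for $k$, then \eqref{eqn: fista} and \eqref{eqn: phase} give
\[
z_{k+1}=x_{k+1}+(t_k-1)(x_{k+1}-x_k),\qquad p_{k+1}=b_k(x_{k+1}-x_k).
\]
For $k+1<n$, the claim follows from the two expressions in \eqref{eqn: block-momentum}. For $k+1=n$, it follows from $t_{n-1}=1$.

\textbf{(2)} Write $\E(k+1)-\E(k)=\mathbf{I}+\mathbf{II}$, where $\mathbf I$ collects the objective values:
\[
\mathbf I=sC_k\big(\Phi(x_{k+1})-\Phi(x_k)\big)+st_k\big(\Phi(x_{k+1})-\Phi(x)\big)+sb_k\big(\Phi(x_{k+1})-\Phi(x_n)\big).
\]
By \eqref{eqn: phase}, the remaining part is
\[
\mathbf{II}=-s\inner{G_s(y_k),\,t_k(z_k-x)+b_k(z_k-x_n)+t_kp_k}+\frac{s^2}2(t_k^2+2t_kb_k)\|G_s(y_k)\|^2 .
\]
Insert $z_k=y_k+(t_k-1)(y_k-x_k)$ and $p_k=b_k(y_k-x_k)$. By \eqref{eqn: identities}, the coefficient of $y_k-x_k$ is $(t_k+b_k)(t_k-1)+t_kb_k=C_{k+1}-t_k-b_k=C_k$. Hence
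\[
\mathbf{II}=-s\inner{G_s(y_k),\,C_k(y_k-x_k)+t_k(y_k-x)+b_k(y_k-x_n)}+\frac{s^2C_{k+1}}2\|G_s(y_k)\|^2 .
\]

\textbf{(3)} Apply \eqref{eqn: one-step} at $y=y_k$ with the comparison points $x_k$, $x$ and $x_n$, and with the nonnegative weights $sC_k$, $st_k$ and $sb_k$. The weights add up to $sC_{k+1}$, so all terms containing $G_s(y_k)$ cancel, and
\[
\E(k+1)-\E(k)\le-\frac{s^2C_{k+1}}2\|u_{k+1}\|^2 .
\]
We have $\E(0)=\frac12\|x_0-x\|^2$. Since $z_n=x_n$ and $T_n=A_n$, we also have $\E(n)=sA_n(\Phi(x_n)-\Phi(x))+\frac12\|x_n-x\|^2$. Summing over $0\le k<n$ proves \eqref{eqn: block}.
\end{proof}

\section{Proximal subgradient norm minimization of FISTA}
\label{sec: main}

We now concatenate the blocks of lengths $1,2,4,\dots$, that is, we run \eqref{eqn: fista} with
\begin{equation}
\label{eqn: momentum}
\beta_k=\beta^{(2^j)}_{k+1-2^j}\qquad\text{for }2^j\le k+1<2^{j+1},\quad j=0,1,2,\dots.
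\end{equation}

\begin{theorem}
\label{thm: main}
Let $\Phi=f+g$ have a minimizer $x^\star$, and let $R=\|x_0-x^\star\|$. For any step size $0<s\le1/L$, FISTA with the coefficients \eqref{eqn: momentum} satisfies
\begin{equation}
\label{eqn: main-sum}
\sum_{k=1}^\infty k^3\min_{0\le i\le k}\|G_s(y_i)\|^2\le\frac{352^2R^2}{s^2},\qquad \sum_{k=1}^\infty k\big(\Phi(x_k)-\Phi(x^\star)\big)\le\frac{88R^2}s .
\end{equation}
For every $k\ge1$,
\begin{equation}
\label{eqn: main-O}
\min_{0\le i\le k}\|G_s(y_i)\|^2\le\frac{704^2R^2}{s^2k^4},\qquad \Phi(x_k)-\Phi(x^\star)\le\frac{176R^2}{sk^2}.
\end{equation}
Furthermore, $x_k$ converges weakly to a minimizer, and
\begin{equation}
\label{eqn: main-o}
\lim_{k\to\infty}k^4\min_{0\le i\le k}\|G_s(y_i)\|^2=0,\qquad \lim_{k\to\infty}k^2\big(\Phi(x_k)-\Phi(x^\star)\big)=0 .
\end{equation}
If $\Hs=\mr^d$, then, with a constant $K_d$ depending only on $d$,
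\begin{equation}
\label{eqn: main-finite}
\sum_{k=1}^\infty k\min_{0\le i\le k}\|G_s(y_i)\|\le\frac{704K_dR}{s}.
\end{equation}
\end{theorem}

For \eqref{eqn: main-finite} we need the following fact. A sequence $(w_j)$ is \emph{self-contracted} if $\|w_{j+1}-w_l\|\le\|w_j-w_l\|$ whenever $j<l$. \citet{daniilidis2015} prove that bounded self-contracted curves in $\mr^d$, continuous or not, are rectifiable. For sequences, their theorem gives a constant $K_d$ such that every bounded self-contracted sequence in $\mr^d$ satisfies
\begin{equation}
\label{eqn: length}
\sum_{j\ge0}\|w_{j+1}-w_j\|\le K_d\sup_{j,l}\|w_j-w_l\|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Let $w_j=x_{2^j-1}=y_{2^j-1}$ be the starting point of the block of length $2^j$. Put $\lambda_j=sA_{2^j}\ge s4^j/22$ and $\delta_j=\Phi(w_j)-\Phi(x^\star)$.

\textbf{(1) The ends of the blocks.} Theorem~\ref{thm: block} and the comparison of norms in Lemma~\ref{lem: one-step} give, whenever $\Phi(x)<\infty$,
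\begin{equation}
\label{eqn: chain}
\|w_{j+1}-x\|^2+2\lambda_j\big(\Phi(w_{j+1})-\Phi(x)\big)+\frac{\lambda_j^2}4\|G_s(w_{j+1})\|^2\le\|w_j-x\|^2 .
\end{equation}
Taking $x=x^\star$ and summing over $j$, we obtain
\begin{equation}
\label{eqn: budget}
\sum_{j\ge0}\left(2\lambda_j\delta_{j+1}+\frac{\lambda_j^2}4\|G_s(w_{j+1})\|^2\right)\le R^2 .
\end{equation}

\textbf{(2) The other iterates.} For $k\ge1$, inequality \eqref{eqn: one-step} with $y=y_k$ and $x=x_k$ implies
\[
\Phi(x_{k+1})+\frac1{2s}\|x_{k+1}-x_k\|^2\le\Phi(x_k)+\frac{\beta_k^2}{2s}\|x_k-x_{k-1}\|^2 .
\]
Each block starts with zero momentum and $0\le\beta_k<1$, so
\begin{equation}
\label{eqn: energy}
\Phi(x_k)+\frac1{2s}\|x_k-x_{k-1}\|^2\le\Phi(w_{j+1})\qquad(2^{j+1}\le k<2^{j+2}).
\end{equation}
The sets $J_j=\{k:2^{j+1}\le k+1<2^{j+2}\}$, $j\ge0$, partition the positive integers. For $k\in J_j$ we have
\[
m_k\le\|G_s(w_{j+1})\|,\qquad \Phi(x_k)-\Phi(x^\star)\le\delta_{j+1},\qquad k^2\le16\cdot4^j\le\frac{352\lambda_j}s .
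\]
In addition,
\begin{equation}
\label{eqn: counts}
\sum_{k\in J_j}k\le8\cdot4^j\le\frac{176\lambda_j}s,\qquad \sum_{k\in J_j}k^3\le64\cdot16^j\le\left(\frac{176\lambda_j}s\right)^2 .
\end{equation}
Now \eqref{eqn: main-sum} and \eqref{eqn: main-O} follow from \eqref{eqn: budget}. So does \eqref{eqn: main-o}, because the terms of the series in \eqref{eqn: budget} tend to zero.

\textbf{(3) Convergence of the iterates.} By \eqref{eqn: chain}, the distance from $w_j$ to any given minimizer is nonincreasing. Since $\delta_j\to0$ and $\Phi$ is weakly lower semicontinuous, every weak cluster point of $(w_j)$ is a minimizer. By Opial's lemma, these two properties imply that $w_j$ converges weakly to a minimizer. For $k\in J_j$, inequality \eqref{eqn: energy} gives $\|x_k-w_{j+1}\|\le2^{j+1}\sqrt{2s\delta_{j+1}}$, which tends to zero by \eqref{eqn: budget}. Hence $x_k$ has the same weak limit.

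\textbf{(4) Finite dimension.} By \eqref{eqn: energy}, $\Phi(w_l)\le\Phi(w_{j+1})$ for $l>j$. Taking $x=w_l$ in \eqref{eqn: chain} therefore shows that $(w_j)$ is self-contracted. Its diameter is at most $2R$. Taking $x=w_{j+1}$ gives $\lambda_j\|G_s(w_{j+1})\|\le2\|w_{j+1}-w_j\|$. By \eqref{eqn: counts} and \eqref{eqn: length},
\[
\sum_{k\ge1}k\,m_k\le\frac{352}s\sum_{j\ge0}\|w_{j+1}-w_j\|\le\frac{704K_dR}s .\qedhere
\]
\end{proof}

The proof gives the rate at the prescribed indices $k=2^j-1$. The minimum over the iterates can in fact be dropped on most indices.

\begin{corollary}
\label{coro: density}
Fix an integer $M\ge1$, and insert $M2^j$ iterations with zero momentum after the block of length $2^j$. Let $S$ be the set of inserted indices, which has lower density $M/(M+2)$. Under the assumptions of Theorem~\ref{thm: main}, $k^4\|G_s(y_k)\|^2\to0$ as $k\to\infty$ in $S$.
\end{corollary}

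\begin{proof}
Each inserted iteration is a block of length one, so it does not increase the distance to $x^\star$. Hence \eqref{eqn: budget} still holds, with $w_{j+1}$ denoting the output of the block of length $2^j$. By Lemma~\ref{lem: one-step}, the inserted indices after this block satisfy $\|G_s(y_k)\|\le\|G_s(w_{j+1})\|=o(4^{-j})$. They also satisfy $k<(M+1)2^{j+1}$.
\end{proof}

\section{Lower bounds for the proximal subgradient norm}
\label{sec: lower}

In this section, $(\eps_k)_{k\ge0}$ is a positive nonincreasing sequence. By Cauchy condensation, for $p\ge1$ the series $\sum_kk^{p-1}\eps_k$ converges if and only if $\sum_j2^{pj}\eps_{2^j-1}$ does, and the same holds with $\eps_k^2$ in place of $\eps_k$.

\subsection{Nondecreasing momentum}

We first show that no choice of $r$, and no other nondecreasing sequence, improves the exponent in \eqref{eqn: lsy}. As in \citet{nemirovsky1983} and \citet{drori2017}, the construction uses affine pieces with orthogonal gradients. We take a direct sum of such functions, with one component entering its orthogonal phase at each iteration.

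\begin{theorem}
\label{thm: barrier}
Let $0=\beta_0\le\beta_1\le\beta_2\le\dots\le1$, $s>0$, $f=0$ and $x_0=0$.
\begin{itemize}
\item[(a)] For every $N\ge1$ there is a Lipschitz convex function $g$ on a Euclidean space, with a minimizer $x^\star\ne x_0$, such that FISTA satisfies
\[
\min_{0\le i<N}\|G_s(y_i)\|^2\ge\frac{9\|x_0-x^\star\|^2}{16s^2N^3}.
\]
\item[(b)] If $\sum_kk^2\eps_k^2<\infty$, there is a Lipschitz convex function $g$ on $\ell^2$, with a minimizer, such that $\|G_s(y_k)\|\ge\eps_k$ for all $k\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
Running FISTA on $g/s$ with step size $s$ gives the same iterates as running it on $g$ with step size $1$, so we may take $s=1$. Let $\tau_0=1$ and $\tau_k=1+\beta_k\tau_{k-1}$. By induction, $\tau_k$ is nondecreasing, and hence
\begin{equation}
\label{eqn: tau}
(1-\beta_k)\tau_k\le1\qquad(k\ge0).
\end{equation}

\textbf{(1) One component.} Fix $0\le K<N$ and take a space with orthonormal basis $e_K,\dots,e_{N-1}$. For $K\le k<N$, define nonnegative numbers by
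\[
\sigma_K^2=\frac{1-\beta_K}{\tau_K},\qquad a_k^2=a_{K,k}^2=(1-\beta_K)\beta_{K+1}\cdots\beta_k,\qquad d_k=\sum_{i=k+1}^{N-1}a_i^2 .
\]
Prescribe the vectors $\gamma_k=\sigma_Ke_K$ for $0\le k\le K$ and $\gamma_k=a_ke_k$ for $K<k<N$. Let $x_0=0$ and $x_{k+1}-x_k=\beta_k(x_k-x_{k-1})-\gamma_k$, and set
\[
\ell_i(x)=d_i+\inner{\gamma_i,x-x_{i+1}}\quad(K\le i<N),\qquad h_K=\max\{0,\ell_K,\dots,\ell_{N-1}\}.
\]
For $k\le K$ we have $x_{k+1}-x_k=-\sigma_K\tau_ke_K$. For $i>K$, the $e_i$-coordinate first moves at step $i$, by $-a_i$. After step $i\ge K$, the increment of the $e_i$-coordinate is multiplied by $\beta_k$ at step $k$. Consequently $\inner{\gamma_i,x_{k+1}-x_k}=-a_k^2$ for $K\le i\le k<N$. It follows that
\begin{align*}
\ell_i(x_{k+1})&=d_k&&\text{if }K\le i\le k,\\
\ell_i(x_{k+1})&=d_{i-1}\le d_{\max\{k,K\}}&&\text{if }i>\max\{k,K\},\\
\ell_K(x_{k+1})&\ge d_K&&\text{if }k<K.
\end{align*}
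Thus $\ell_{\max\{k,K\}}$ attains the maximum at $x_{k+1}$, and $\gamma_k\in\partial h_K(x_{k+1})$. So $x_0,\dots,x_N$ are the iterates of FISTA for $g=h_K$, and $G_1(y_k)=\gamma_k$.

Since $a_k$ is nonincreasing, $\ell_i(0)=d_{i-1}\le(N-i)a_i^2$ for $i>K$. Since $\tau_k$ is nondecreasing, $\ell_K(0)=d_K+\sigma_K^2\sum_{k\le K}\tau_k\le N\sigma_K^2\tau_K$. Hence $h_K$ attains its minimum value $0$ at
\[
x_K^\star=-N\sigma_K\tau_Ke_K-\sum_{i=K+1}^{N-1}(N-i)a_{K,i}e_i .
\]

\textbf{(2) The direct sum.} Let $g_N$ be the sum of $h_0,\dots,h_{N-1}$ acting on mutually orthogonal spaces. FISTA acts on each component separately. Since $\beta_0=0$, telescoping gives $\sum_{K<k}a_{K,k}^2=\beta_k$. By \eqref{eqn: tau}, for $0\le k<N$,
\[
\|G_1(y_k)\|^2\ge\beta_k+\sigma_k^2\ge\beta_k+(1-\beta_k)^2\ge\frac34 .
\]
Again by \eqref{eqn: tau}, $\sigma_K^2\tau_K^2\le1$. So the minimizer $x^\star=(x_K^\star)_K$ satisfies
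\[
\|x^\star\|^2\le N^3+\sum_{i=1}^{N-1}(N-i)^2\beta_i\le\frac43N^3 .
\]
This proves (a).

\textbf{(3) One problem for all $k$.} Let $N_j=2^{j+1}$ and $\eta_j=2\eps_{2^j-1}$. On the Hilbert sum of the corresponding spaces, put $g(x)=\sum_{j\ge0}\eta_j^2g_{N_j}(x^{(j)}/\eta_j)$. Since $\sum_j\eta_j^2N_j^3<\infty$, the scaled minimizers form a point of this space, at which the nonnegative function $g$ vanishes. Each $h_K$ is $1$-Lipschitz, so the $j$-th term is $\eta_j\sqrt{N_j}$-Lipschitz, and $g$ is finite and Lipschitz. The iterates in the $j$-th component are those of step (2) multiplied by $\eta_j$. For $2^j\le k+1<2^{j+1}$, we conclude that $\|G_1(y_k)\|\ge\sqrt3\,\eta_j/2\ge\eps_k$.
\end{proof}

\subsection{Sharpness of the new rate}

The next theorem is the converse of the first estimate in \eqref{eqn: main-sum} and of \eqref{eqn: main-finite}. A \emph{deterministic first-order method} starts from $y_0=x_0$ and chooses $y_{k+1}$ as an arbitrary function of the values and gradients of $f$ at $y_0,\dots,y_k$. It may know $g$ and $L$ completely. The proof of (a) applies the polynomial argument of \citet{nemirovsky1992} and the classical resisting oracle to all dyadic scales at once.

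\begin{theorem}
\label{thm: lower}
Let $0<s\le1/L$.
\begin{itemize}
\item[(a)] Suppose that $\sum_kk^3\eps_k^2<\infty$, and let $\Hs=\ell^2$ and $g=0$. For every deterministic first-order method there is a convex quadratic $f$, with an $L$-Lipschitz gradient and a minimizer, such that $\|G_s(y_k)\|\ge\eps_k$ for all $k\ge0$.
\item[(b)] Suppose that $\sum_kk\eps_k<\infty$, and let $\Hs=\mr$ and $f=0$. There is a Lipschitz convex $g$, with a minimizer, such that FISTA with the coefficients \eqref{eqn: momentum} satisfies $|G_s(y_k)|\ge\eps_k$ for all $k\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(1) A measure for part (a).} Markov's inequality states that $|Q'(0)|\le(2n^2/L)\max_{[0,L]}|Q|$ for polynomials $Q$ of degree at most $n$. By the Hahn--Banach and Riesz theorems, $Q\mapsto Q'(0)$ is represented on these polynomials by a signed measure on $[0,L]$ of total variation at most $2n^2/L$. Let $\mu_n$ be its variation measure, restricted to $(0,L]$ and multiplied by $L/(2n^2)$. The mass of $\mu_n$ is at most one. By the Cauchy--Schwarz inequality,
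\[
\|Q\|_{L^2(\mu_n)}\ge\frac L{2n^2}\qquad\text{if }\deg Q\le n,\quad Q(0)=0,\quad |Q'(0)|=1 .
\]
With $N_j=2^{j+1}$, let $\mu$ be the sum of Lebesgue measure on $(0,L]$ and $\sum_{j\ge0}(2N_j^2/L)^2\eps_{2^j-1}^2\,\mu_{N_j}$. This measure is finite by assumption. Choosing $j$ with $2^j\le k+1<2^{j+1}$, we see that
\begin{equation}
\label{eqn: poly}
\|Q\|_{L^2(\mu)}\ge\eps_k\qquad\text{if }\deg Q\le k+1,\quad Q(0)=0,\quad |Q'(0)|=1 .
\end{equation}

On $L^2(\mu)$, consider the convex quadratic $q(\xi)=\int\theta\,\big(\tfrac12\xi(\theta)^2-\xi(\theta)\big)\,d\mu(\theta)$. Its gradient $\nabla q(\xi)=\theta(\xi-1)$ is $L$-Lipschitz, and the constant function $1$ is a minimizer. Let $e_1,e_2,\dots$ be obtained from $\theta,\theta^2,\dots$ by Gram--Schmidt orthonormalization. They form a basis, by the Weierstrass theorem and because $\mu$ is carried by $(0,L]$. If $\xi\in\operatorname{span}\{e_1,\dots,e_k\}$, then $\nabla q(\xi)\in\operatorname{span}\{e_1,\dots,e_{k+1}\}$, and $\|\nabla q(\xi)\|\ge\eps_k$ by \eqref{eqn: poly}.

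\textbf{(2) The function for part (a).} We construct an isometry $U:L^2(\mu)\to\Hs$, $Ue_i=v_i$, while the method runs. When it queries $y_k$, choose a unit vector $v_{k+1}$ orthogonal to $y_0,\dots,y_k$ and to $v_1,\dots,v_k$. Put $\xi_k=\sum_{i=1}^k\inner{v_i,y_k}e_i$, and return the value $q(\xi_k)$ and the gradient $U\nabla q(\xi_k)$. The latter involves only $v_1,\dots,v_{k+1}$. Now let $f=q\circ U^*$. This is a convex quadratic with an $L$-Lipschitz gradient, minimized at $U1$. Since $v_i\perp y_k$ for $i>k$, we have $U^*y_k=\xi_k$, so every answer was correct for $f$. Finally, $\|G_s(y_k)\|=\|\nabla f(y_k)\|=\|\nabla q(\xi_k)\|\ge\eps_k$.

\textbf{(3) Part (b).} Put $\gamma_k=\eps_{2^j-1}\ge\eps_k$ for $2^j\le k+1<2^{j+1}$, and let $x_{k+1}-x_k=\beta_k(x_k-x_{k-1})-s\gamma_k$. The sequence $x_k$ is strictly decreasing. In the block of length $2^j$ it moves by at most $s4^j\eps_{2^j-1}$, so it has a finite limit $x^\star$. Let $g$ be the continuous function that vanishes on $(-\infty,x^\star]$, has slope $\gamma_k$ on $[x_{k+1},x_k]$, and has slope $\gamma_0$ on $[x_0,\infty)$. It is convex and Lipschitz because $\gamma_k$ is nonincreasing, and $\gamma_k\in\partial g(x_{k+1})$. Hence the $x_k$ are the iterates of FISTA, and $G_s(y_k)=\gamma_k$.
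\end{proof}

In particular, the factor $k^4$ in \eqref{eqn: main-o} cannot be replaced by $\varphi_k^2k^4$ for any sequence $\varphi_k\to\infty$. To see this, choose $1\le k_1<k_2<\cdots$ with $\varphi_{k_i}\ge4^i$, and let $\eps_k=\sum_{i:\,k_i\ge k}2^{-i}k_i^{-2}$. Then $\sum_kk\eps_k\le1$ and $k^2\eps_k\le1$, so both parts of Theorem~\ref{thm: lower} apply, while $\varphi_{k_i}k_i^2\eps_{k_i}\ge2^i$.

\section{Conclusion and discussion}
\label{sec: conclusion}

The inverse cubic rate of \citet{li2022} is the best that FISTA can guarantee with nondecreasing momentum in $[0,1]$. With the sequence \eqref{eqn: momentum}, the same iteration decreases the smallest squared proximal subgradient norm at the rate $o(1/k^4)$ and keeps the rate $o(1/k^2)$ for the objective gap. In Hilbert space, no deterministic first-order method improves on the underlying condition $\sum_kk^3m_k^2<\infty$.

The improvement concerns the order of convergence on each fixed problem. We have not optimized the constants, and for a number of iterations known in advance, the tuned methods of Section~\ref{sec: related} have smaller ones. It would be interesting to find the best constant in \eqref{eqn: main-sum}, and to know whether it is approached by a sequence whose momentum never returns to zero. Since \eqref{eqn: block} holds for every comparison point, it may also allow other results on the proximal point method to be transferred to FISTA.

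{\small
\begin{thebibliography}{99}

\bibitem[Attouch and Peypouquet(2016)]{attouch2016}
H.~Attouch and J.~Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. \emph{SIAM J. Optim.}, 26(3):1824--1834, 2016.

\bibitem[Beck and Teboulle(2009)]{beck2009}
A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2(1):183--202, 2009.

\bibitem[Bok and Altschuler(2025)]{bok2025}
J.~Bok and J.~M. Altschuler. Optimized methods for composite optimization: a reduction perspective. arXiv:2506.23756, 2025.

\bibitem[Chen and Zhang(2022)]{chen2022}
B.~Chen and H.~Zhang. On proximal gradient mapping and its minimization in norm via potential function-based acceleration. arXiv:2212.07149, 2022.

\bibitem[Daniilidis et~al.(2015)]{daniilidis2015}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25:1211--1239, 2015.

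\bibitem[Drori(2017)]{drori2017}
Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity}, 39:1--16, 2017.

\bibitem[Du(2026)]{du2026}
Y.~Du. When a relaxed PEP is exact: the sharp queried-gradient rate of Nesterov's fast gradient method. arXiv:2608.26719, 2026.

\bibitem[Florea(2024)]{florea2024}
M.~I. Florea. A template for gradient norm minimization. arXiv:2410.23135, 2024.

\bibitem[Grimmer et~al.(2024)]{grimmer2024}
B.~Grimmer, K.~Shu, and A.~L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249, 2024.

\bibitem[Grimmer et~al.(2026)]{grimmer2026}
B.~Grimmer, S.~Jo, and C.~Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.

\bibitem[G\"uler(1991)]{guler1991}
O.~G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29(2):403--419, 1991.

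\bibitem[Kim and Fessler(2018)]{kim2018}
D.~Kim and J.~A. Fessler. Another look at the fast iterative shrinkage/thresholding algorithm (FISTA). \emph{SIAM J. Optim.}, 28(1):223--250, 2018.

\bibitem[Kim and Fessler(2021)]{kim2021}
D.~Kim and J.~A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{J. Optim. Theory Appl.}, 188:192--219, 2021.

\bibitem[Kim et~al.(2026)]{kim2026}
H.~Kim, E.~K. Ryu, and S.~Das~Gupta. A domain-specific harness for end-to-end automation of optimization research. arXiv:2608.07407, 2026.

\bibitem[Lan et~al.(2023)]{lan2023}
G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

\bibitem[Lee et~al.(2021)]{lee2021}
J.~Lee, C.~Park, and E.~K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. \emph{Advances in Neural Information Processing Systems}, 34, 2021.

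\bibitem[Li et~al.(2022)]{li2022}
B.~Li, B.~Shi, and Y.-x. Yuan. Proximal subgradient norm minimization of ISTA and FISTA. arXiv:2211.01610, 2022.

\bibitem[Monteiro and Svaiter(2013)]{monteiro2013}
R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23(2):1092--1125, 2013.

\bibitem[Nemirovsky(1992)]{nemirovsky1992}
A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8(2):153--175, 1992.

\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky1983}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27(2):372--376, 1983.

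\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Shi et~al.(2022)]{shi2022}
B.~Shi, S.~S. Du, M.~I. Jordan, and W.~J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. \emph{Math. Program.}, 195:79--148, 2022.

\bibitem[Su et~al.(2016)]{su2016}
W.~Su, S.~Boyd, and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.}, 17(153):1--43, 2016.

\end{thebibliography}
}
\end{document}
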